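# Large Convex Sample Average Problems Take About √l Oracle Calls per Scenario at High Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the average of $N$ convex Lipschitz black box functions of $l$ variables. At high accuracy, cutting plane methods call each function about $l$ times. We give a randomized trust region algorithm that reaches accuracy $\varepsilon$ with $O(N\sqrt l\,\log^2(2Nl/\varepsilon))$ first order calls, plus a term polynomial in $l$ and $\log(2Nl/\varepsilon)$. For $\varepsilon\le 1/(Nl)$ and $l\ge 64\log(2Nl)$, we show that every randomized algorithm needs $\Omega(N\sqrt{l/\log(2Nl)})$ calls to any local oracle. The bounds agree up to logarithmic factors when $\varepsilon=N^{-a}$ with $a\ge2$ fixed and $(\log N)^4\le l\le N^c$, where $c>0$ is a small absolute constant. In that range, the complexity with function values alone is $\Theta(Nl)$. The absence of derivatives therefore costs a factor of about $\sqrt l$ there, compared with about $l$ for a single function.

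## 1 Introduction and Review of Related Literature

Let $F(x,\zeta)$ be the cost of a decision $x\in\mathcal X\subset\mathbb R^l$ in a random scenario $\zeta$. A standard way to minimize the expected cost is to draw scenarios $\zeta_1,\dots,\zeta_N$ once, put $F_j:=F(\cdot,\zeta_j)$, and solve

$$\min_{x\in\mathcal X}\Big\{\hat f(x):=\frac1N\sum_{j=1}^N F_j(x)\Big\}.\tag{$\hat{\mathrm P}$}$$

Our starting point is the manuscript [1], in which $F$ is computed by an expensive simulator that returns no derivatives. Its authors observe that one finite difference gradient of $\hat f$ takes $(l+1)N$ runs. They propose to save runs by keeping old evaluations and by using small samples whenever these suffice. They study the consistency of the resulting regression models, but do not bound the total number of runs. Two questions remain.

- How many times must each scenario be simulated?
- How much is lost because the simulator returns no derivatives?

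We answer both questions, up to logarithmic factors, for convex problems with many scenarios at high accuracy. The following assumption is in force throughout.

**A 1.** (a) The set $\mathcal X$ is known, compact and convex, has nonempty interior, and lies in the Euclidean unit ball.

(b) Each $F_j$ is convex and $1$-Lipschitz on $\mathcal X$.

Other radii and Lipschitz constants are covered by rescaling. Unlike [1], we assume convexity, and we assume no smoothness of either $F$ or its expectation.

A *call* specifies an index $j$ and a point $x$. A *value call* returns $F_j(x)$, and a *first order call* also returns a subgradient. Only calls are counted. Arithmetic is exact and free, and algorithms may be randomized. An *$\varepsilon$-solution* is a point $x\in\mathcal X$ with $\hat f(x)\le\min_{\mathcal X}\hat f+\varepsilon$, where $0<\varepsilon\le1/2$.

**Example 1.1.** After rescaling, A 1 holds on bounded feasible sets for the news-vendor problem and for two stage linear programs with finite recourse costs. These are the examples that motivate [1]. If a rare scenario carries a steep penalty, that penalty sets the scale. Even a modest accuracy in the original units then corresponds to a very small $\varepsilon$, so bounds logarithmic in $1/\varepsilon$ are of interest.

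Cutting plane methods give such bounds. They need $O(l\log(1/\varepsilon))$ subgradients of $\hat f$, which is optimal for a single function at high accuracy [2]. For $(\hat{\mathrm P})$ this means $O(Nl\log(1/\varepsilon))$ calls. Dong et al. [3] and Ghadiri et al. [4] do better when each term depends on few variables, but their counts are again of order $Nl$ when every term depends on all variables.

With values alone, Protasov [5] and Lee, Sidford and Vempala [6] use about $l^2$ evaluations of the objective, hence about $Nl^2$ calls. For one function, the order $l^2$ is optimal up to logarithms [7, 8].

A second family of methods exploits the sum by sampling its terms. It includes variance reduction [9], the optimal dimension free methods of [10], and trust region methods with common random numbers [11]. Unless smoothness and strong convexity are assumed, their bounds are polynomial in $1/\varepsilon$.

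Square roots of the dimension occur in two other places. For explicitly given linear programs, the interior point method of Lee and Sidford [12] takes about $\sqrt l$ iterations. For general convex problems, simulated annealing takes about $\sqrt l$ temperature steps [13] and follows the central path of the entropic barrier [14, 15]. The first result needs the constraint matrix. The second evaluates the whole objective polynomially many times at each temperature.

Put $\Lambda:=\log(2Nl/\varepsilon)$. Our results are as follows.

- Under A 1, an $\varepsilon$-solution can be found with $O(N\sqrt l\,\Lambda^2)+(2l\Lambda)^{O(1)}$ calls. Only $O(1+\log(2l/\varepsilon)/\log(2N))$ calls per scenario need a subgradient (Theorem 2.1).
- On the unit ball with $\varepsilon\le1/(Nl)$ and $l\ge64\log(2Nl)$, every algorithm needs $\Omega(N\sqrt{l/\log(2Nl)})$ calls, even if a call reveals $F_j$ in an infinitesimal neighborhood of $x$ (Theorem 4.1).
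- For $\varepsilon=N^{-a}$ with $a\ge2$ fixed and $(\log N)^4\le l\le N^c$, the complexity with value calls alone is $\Theta(Nl)$. This is the cost of a constant number of finite difference gradients of $\hat f$ (Corollary 4.3).

The exponent in the additive term is large, and we have not optimized it. The upper bound improves on cutting planes only when $N$ exceeds a fixed power of $l$.

The main idea is to anneal only part of the sum. A small random *pilot sample* of scenarios defines a Gibbs measure, and all other scenarios act on this measure only through its mean. The resulting path still takes about $\sqrt l$ steps, but drawing from the measure requires only the pilot sample. Moreover, the pilot sample is nearly affine at typical points of its own Gibbs measure. Because it was chosen at random, most other scenarios are nearly affine there too. A logarithmic number of evaluations per scenario then finds the exceptions.

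Several ingredients come from earlier work. Using a random subset so that few of the remaining terms matter is Clarkson's idea [16]. The temperature schedule is from [13], and our step is a proximal path following step in the sense of [17]. The model combines stored affine approximations [9] with sensitivity sampling [18]. The lower bound splits a chain among the terms, as in [10, 19], and protects it with a variant of the wall function of Bubeck et al. [20]. No result of [1] is used.

Section 2 presents the algorithm and analyzes its progress when the models are accurate. Section 3 shows that accurate models are cheap, and Section 4 proves the lower bounds.

## 2 A Partially Annealed Trust Region Algorithm

The letter $C$ denotes absolute constants, which may change from line to line. We call a quantity *polynomial* if it is at most $(2l\Lambda)^C$.

**Theorem 2.1.** Let A 1 hold. With probability at least $9/10$, Algorithm 1 below returns an $\varepsilon$-solution. It makes at most

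$$C\Big(1+\frac{\log(2l/\varepsilon)}{\log(2N)}\Big)\tag{1}$$

first order calls to each $F_j$, and in addition at most

$$CN\sqrt l\,\Lambda^2+(2l\Lambda)^C\tag{2}$$

value calls in total.

Write $f_j:=F_j/N$. For a positive definite matrix $S$, let $\|y\|_S:=(y^TS^{-1}y)^{1/2}$. The Euclidean norm carries no subscript. Let $\delta\in(0,1/100]$ be a sufficiently small absolute constant, and put

$$\eta:=\frac{\delta^4}{12},\qquad \beta_n:=\frac{\delta^2}{2}\Big(1+\frac{\delta}{\sqrt l}\Big)^n,\qquad \Gamma:=(2N)^{1/4}.$$

Let $T$ be the first index with $\beta_T\ge21l/\varepsilon$, and let $k:=\lceil4\log(100NT)\rceil$. Then $T\le C\sqrt l\log(2l/\varepsilon)$, $\beta_T\le42l/\varepsilon$ and $k\le C\Lambda$. The remaining parameters $k_0,p,\omega,K$ are fixed in Section 3.

An affine function $L_j$ is a *support* of $f_j$ at $x$ if

$$L_j\le f_j\ \text{ on }\mathcal X,\qquad L_j(x)\ge f_j(x)-\omega/N.\tag{3}$$

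One first order call provides a support.

**Algorithm 1.** Put each index in the pilot sample $H$ independently with probability $p$, and let

$$g:=\sum_{j\in H}f_j,\qquad h:=\sum_{j\notin H}f_j .$$

Let $x_0$ and $S_0$ be the mean and covariance of the uniform distribution on $\mathcal X$, and let $u_0:=0$. Perform the following steps for $n=0,\dots,T-1$, and return $x_T$.

**Step 1:** If $n=0$ or $\beta_n>\Gamma\beta_s$, set $s\leftarrow n$ and compute a support $L_j$ of $f_j$ at $x_s$ for every $j\notin H$. Otherwise keep the old supports. Write $r_j:=f_j-L_j\ge0$.

**Step 2:** Let $\nu_n$ be the probability measure on $\mathcal X$ with density proportional to $\exp(-\beta_{n+1}(g(y)+u_n^Ty))$. Draw $k_0$ points from $\nu_n$, and let $c_n$ and $S_{n+1}$ be their empirical mean and covariance. Define the trust region
$$\mathcal T_n:=\{y:\|y-c_n\|_{S_{n+1}}\le1/20\}.$$

**Step 3:** Draw design points $y^1,\dots,y^k$ from $\nu_n$. For every $j\notin H$, evaluate the weight
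$$w_j:=\beta_{n+1}\max_{i\le k}r_j(y^i).$$

**Step 4:** Put each $j\notin H$ in a set $J$ independently with probability $p_j:=\min\{1,Kw_j\}$. Define the convex model function
$$h_n:=\sum_{j\notin H}L_j+\sum_{j\in J}r_j/p_j .$$

**Step 5:** Find $x_{n+1}\in\mathcal T_n$ that minimizes, to within $\eta$,
$$\beta_{n+1}\big(h_n(y)-u_n^Ty\big)+\tfrac12\|y-c_n\|_{S_{n+1}}^2\tag{4}$$
over $\mathcal T_n$. Set $u_{n+1}:=u_n-S_{n+1}^{-1}(x_{n+1}-c_n)/\beta_{n+1}$.

The draws use the approximate sampler of Property P 2.3 below. The algorithm stops and declares failure if a step is undefined or if the budget (2) would be exceeded.

### 2.1 Properties of Log-Concave Measures

Let $U$ be continuous and convex on $\mathcal X$ with minimum $0$. Let $\mu$ be the probability measure on $\mathcal X$ with density proportional to $e^{-U}$. We call $U$ the *potential* of $\mu$. Denote the mean and covariance by $m(\mu)$ and $\Sigma(\mu)$, and put

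$$\|y\|_\mu:=\|y\|_{\Sigma(\mu)},\qquad \mathcal E(\mu):=\{y:\|y-m(\mu)\|_\mu\le1/10\}.$$

An affine function is *standardized* if it has mean $0$ and variance $1$ under $\mu$. We use three known facts.

**P 2.1** ([21, Section 5]). A standardized affine function $\xi$ has a density bounded by $1$, and it satisfies $\mu(\xi\ge0)\ge1/e$ and $\mu(|\xi|>t)\le e^{1-t}$. Integrating the tail gives $\mathbb E\xi^4\le81$, $\mathbb Ee^{\xi/2}\le4$ and $\mathbb E[\xi^4e^{|\xi|/2}]\le C$.

**P 2.2.** Let $Z(t):=\int_{\mathcal X}e^{-tU}$. Then $t^lZ(t)$ is log-concave in $t>0$. This is Prékopa's theorem applied to $\int_{t\mathcal X}e^{-tU(y/t)}dy$; see also [13, 22].

**P 2.3** ([21, 22]). Suppose that a point $x$ and a matrix $S$ are known with $\|x-m(\mu)\|_\mu\le1/20$ and $S/2\preceq\Sigma(\mu)\preceq2S$. For $0<\gamma<1/2$, one can draw a point whose law is within total variation distance $\gamma$ of $\mu$ using at most $(2l/\gamma)^C$ evaluations of $U$. It suffices to evaluate $U$ up to an additive constant.

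**Lemma 2.2.** The following assertions hold.

1. Every convex set of $\mu$-measure at least $3/4$ contains $\mathcal E(\mu)$. In particular, $\mathcal E(\mu)\subset\mathcal X$.
2. We have $\mathbb E_\mu U\le5l$, and $\|y-m(\mu)\|_\mu\le2U(y)+10l$ for all $y\in\mathcal X$.
3. We have $U\le20l$ on $\mathcal E(\mu)$.

**Proof.** If a convex set misses a point of $\mathcal E(\mu)$, then by separation some standardized $\xi$ is at most $1/10$ on the set. By P 2.1, the set has measure at most $1-1/e+1/10<3/4$. This proves the first assertion.

Next fix $y\in\mathcal X$ and a standardized $\xi$. Restrict the integral below to the set $(y+\mathcal X)/2$. Convexity of $U$ and Jensen's inequality give

$$4\ge\frac1{Z(1)}\int_{\mathcal X}e^{-U+\xi/2}\ge2^{-l}e^{-U(y)/2+\xi(y)/4}\,\mathbb E_\mu e^{U/2+\xi/4}\ge2^{-l}e^{-U(y)/2+\xi(y)/4+\mathbb E_\mu U/2}.$$

Taking logarithms and maximizing over $\xi$, we obtain

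$$\tfrac12\|y-m(\mu)\|_\mu+\mathbb E_\mu U\le U(y)+2(l+2)\log2\le U(y)+5l.$$

This gives the bound on the norm. Taking $y$ to be a minimizer of $U$ gives the bound on the mean. Finally, $\mu(U\le20l)\ge3/4$ by Markov's inequality, so the third assertion follows from the first. ∎

Say that $\mu'$ is *$t$-close* to $\mu$ if $\|d\mu'/d\mu-1\|_{L^2(\mu)}\le t$.

**Lemma 2.3.** The following assertions hold.

1. If $\mu'$ is $t$-close to $\mu$ and $t\le1$, then $\|m(\mu')-m(\mu)\|_\mu\le t$ and
$$(1-10t)\Sigma(\mu)\preceq\Sigma(\mu')\preceq(1+10t)\Sigma(\mu).$$
2. The measure with potential $(1+\delta/\sqrt l)U$ is $\sqrt2\,\delta$-close to $\mu$.
3. Let $d\mu'/d\mu$ be proportional to $e^{v^Ty}$, where $t:=(v^T\Sigma(\mu)v)^{1/2}\le1/4$. Then $\mu'$ is $Ct$-close to $\mu$, and
$$\|m(\mu')-m(\mu)-\Sigma(\mu)v\|_\mu\le Ct^2.$$

**Proof.** For standardized $\xi$, the Cauchy–Schwarz inequality gives $|\mathbb E_{\mu'}\xi|\le t$ and $|\mathbb E_{\mu'}\xi^2-1|\le9t$. The first assertion follows.

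For the second, put $b=\delta/\sqrt l$. By P 2.2,

$$\mathbb E_\mu\Big(\frac{d\mu'}{d\mu}\Big)^2=\frac{Z(1)Z(1+2b)}{Z(1+b)^2}\le\Big(\frac{(1+b)^2}{1+2b}\Big)^l\le e^{\delta^2}\le1+2\delta^2.$$

For the third, let $\xi(y)=v^T(y-m(\mu))$. By P 2.1, $\|e^\xi-1-\xi\|_{L^2(\mu)}\le Ct^2$. Hence $d\mu'/d\mu=1+\xi+\rho$ with $\|\rho\|_{L^2(\mu)}\le Ct^2$. It follows that

$$m(\mu')-m(\mu)=\Sigma(\mu)v+\mathbb E_\mu[(y-m(\mu))\rho].$$

The last vector has $\mu$-norm at most $\|\rho\|_{L^2(\mu)}$. ∎

### 2.2 Progress of the Iterates

Let $\mu_n$ have density proportional to $\exp(-\beta_n(g(y)+u_n^Ty))$ on $\mathcal X$, and let $U_n$ be its potential. The potential of $\nu_n$ is then $(1+\delta/\sqrt l)U_n$. Define

$$\varphi_n(y):=\beta_n\big(h(y)-h(x_n)-u_n^T(y-x_n)\big).$$

We call iterate $n$ *centered* if

$$\|x_n-m(\mu_n)\|_{\mu_n}\le\delta,\qquad \tfrac23S_n\preceq\Sigma(\mu_n)\preceq\tfrac32S_n,\tag{5}$$

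$$\varphi_n(y)\ge-\delta^2\big(1+\|y-x_n\|_{\mu_n}\big)\quad\text{for all }y\in\mathcal X.\tag{6}$$

Thus $x_n$ is nearly the mean of $\mu_n$, and $u_n$ is nearly a subgradient of $h$ at $x_n$. We call iteration $n$ *accurate* if

$$\|c_n-m(\nu_n)\|_{\nu_n}\le\delta^2,\qquad(1-\delta)\Sigma(\nu_n)\preceq S_{n+1}\preceq(1+\delta)\Sigma(\nu_n),\tag{7}$$

$$\beta_{n+1}|h_n-h|\le\eta\quad\text{on }\mathcal T_n.\tag{8}$$

Under (7), every point of $\mathcal T_n$ is within $0.06$ of $m(\nu_n)$ in the $\nu_n$-norm. In particular, $\mathcal T_n\subset\mathcal E(\nu_n)\subset\mathcal X$.

**Lemma 2.4.** Let $\delta$ be small enough. Then iterate $0$ is centered. If iterate $n$ is centered and iteration $n$ is accurate, then iterate $n+1$ is centered.

**Proof.** In this proof, implied constants do not depend on $\delta$.

Both $\beta_0g$ and $\beta_0h$ vary by at most $\delta^2$ on $\mathcal X$. The bound for $h$ gives (6) at $n=0$. The bound for $g$ shows that $\mu_0$ is $2\delta^2$-close to the uniform distribution, so Lemma 2.3 gives (5).

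Now let iterate $n$ be centered and iteration $n$ be accurate. Write $|\cdot|$ for the norm $\|\cdot\|_{S_{n+1}}$. By Lemma 2.3 and (7), the norms $\|\cdot\|_{\mu_n}$, $\|\cdot\|_{\nu_n}$ and $|\cdot|$ agree up to factors $1+O(\delta)$. Hence

$$|x_n-c_n|\le(1+O(\delta))(\delta+\sqrt2\,\delta+\delta^2)\le3\delta,$$

and so $x_n\in\mathcal T_n$.

Let $q$ be the function (4) with $h$ in place of $h_n$. By (8), the point $x_{n+1}$ minimizes $q$ over $\mathcal T_n$ to within $3\eta$. Compare it with $x_n$, and use (6) together with $\|x_{n+1}-x_n\|_{\mu_n}\le1/2$. This gives

$$\tfrac12|x_{n+1}-c_n|^2\le\tfrac12|x_n-c_n|^2+3\eta-\frac{\beta_{n+1}}{\beta_n}\varphi_n(x_{n+1})\le8\delta^2.$$

Thus $|x_{n+1}-c_n|\le4\delta$.

Put $v=S_{n+1}^{-1}(x_{n+1}-c_n)$. The definition of $u_{n+1}$ makes $d\mu_{n+1}/d\nu_n$ proportional to $e^{v^Ty}$. By (7),

$$(v^T\Sigma(\nu_n)v)^{1/2}\le5\delta,\qquad\|\Sigma(\nu_n)v-(x_{n+1}-c_n)\|_{\nu_n}\le5\delta^2.$$

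Lemma 2.3 and (7) now give $\|m(\mu_{n+1})-x_{n+1}\|_{\nu_n}=O(\delta^2)$. They also show that $\Sigma(\mu_{n+1})$ agrees with $S_{n+1}$ up to factors $1+O(\delta)$. This proves (5) at $n+1$.

To prove (6), expand the square in $q$. For $y\in\mathcal T_n$,

$$\varphi_{n+1}(y)+\tfrac12|y-x_{n+1}|^2=q(y)-q(x_{n+1})\ge-3\eta.$$

The ball $|y-x_{n+1}|\le\delta^2$ lies in $\mathcal T_n$, so $\varphi_{n+1}\ge-\frac34\delta^4$ on it. Since $\varphi_{n+1}$ is convex and vanishes at $x_{n+1}$, we get

$$\varphi_{n+1}(y)\ge-\tfrac34\delta^4\max\{1,\,|y-x_{n+1}|/\delta^2\}\quad\text{for all }y\in\mathcal X.$$

As $|\cdot|\le\frac43\|\cdot\|_{\mu_{n+1}}$, this implies (6) at $n+1$. ∎

The next lemma bounds the optimality gap. It also shows that later design points stay where an earlier potential is moderate, which is why old supports remain useful.

**Lemma 2.5.** Let $s\le n$, and let iterates $s$ and $n$ be centered. Then

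$$\hat f(x_n)-\min_{\mathcal X}\hat f\le21l/\beta_n\qquad\text{and}\qquad\mathbb E_{\nu_n}U_s\le200l.$$

**Proof.** By Lemma 2.2 and (5), we have $U_n(x_n)\le20l$ and $1+\|y-x_n\|_{\mu_n}\le2U_n(y)+12l$. Hence (6) gives, for all $y\in\mathcal X$,

$$\beta_n\big(\hat f(y)-\hat f(x_n)\big)=U_n(y)-U_n(x_n)+\varphi_n(y)\ge\tfrac12U_n(y)-21l.\tag{9}$$

The first assertion follows because $U_n\ge0$. Applying (9) at iterate $s$ with $y=x_n$, we then obtain

$$U_s(x_n)\le2\beta_s\cdot\frac{21l}{\beta_n}+42l\le84l.$$

The function $A:=U_s-(\beta_s/\beta_n)U_n$ is affine. It satisfies $A(x_n)\le84l$, and $A\ge-20l$ on $\mathcal E(\mu_n)$. The point $2x_n-m(\nu_n)$ is within $4\delta$ of $m(\mu_n)$ in the $\mu_n$-norm, so it lies in $\mathcal E(\mu_n)$. Therefore

$$\mathbb E_{\nu_n}A=2A(x_n)-A\big(2x_n-m(\nu_n)\big)\le188l.$$

Lemma 2.2 applied to $\nu_n$ gives $\mathbb E_{\nu_n}U_n\le5l$. Hence $\mathbb E_{\nu_n}U_s\le193l$. ∎

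## 3 The Model Function

We now fix $\delta$ and choose the remaining parameters. Let $k_0:=\lceil Cl^2T\rceil$ with $C$ large. Each draw in Steps 2 and 3 is made with total variation error $1/(100T(k_0+k))$. By P 2.3, there is a polynomial quantity $P\ge1$, depending only on $l$, $T$ and $k$, that bounds the number of evaluations of $g$ in one iteration. Put

$$p:=\frac1P,\qquad R:=20000\,lkT,\qquad\sigma:=\frac1{60R},\qquad\omega:=\frac{\sigma}{2\beta_T},$$

$$\tau:=\log(100T)+2l\log(12\beta_T/\sigma),\qquad M:=k\big[2+2P(2402\,\Gamma lR+1+\tau)\big].$$

Finally, let $K:=ClM\log(2NT)$ with $C$ large. Both $M/\Gamma$ and $K/\Gamma$ are polynomial.

**Theorem 3.1.** With probability at least $98/100$, the pilot sample has the following property. For any $n<T$, condition on a history in which iterates $0,\dots,n$ are centered and the current functions $L_j$ satisfy (3) at $x_s$. Then, with probability at least $1-6/(100T)$, iteration $n$ is accurate and its Steps 2 to 5 use at most

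$$(k+100)N+\Gamma^2(2l\Lambda)^C$$

value calls.

The proof needs three lemmas, which concern the pilot sample, the weights and the model.

### 3.1 The Pilot Sample

For $y,y'\in\mathcal X$, we measure the failure of $f_j$ to be affine by

$$D_j(y,y'):=f_j(y)+\frac1\sigma f_j(y')-\Big(1+\frac1\sigma\Big)f_j\Big(\frac{\sigma y+y'}{1+\sigma}\Big)\ge0.$$

Adding an affine function to $f_j$ does not change $D_j$.

**Lemma 3.2.** With probability at least $98/100$, we have $|H|\le100pN$ and, simultaneously for all $1\le n\le T$ and all $y,y'\in\mathcal X$,

$$\sum_{j=1}^N\min\{1,\beta_nD_j(y,y')\}\le1+\frac2p\Big(\beta_n\sum_{j\in H}D_j(y,y')+1+\tau\Big).\tag{10}$$

**Proof.** By Markov's inequality, the bound on $|H|$ fails with probability at most $1/100$.

For fixed $a_j\in[0,1]$, the inequality $1-e^{-a_j}\ge a_j/2$ gives

$$\mathbb E\exp\Big(-\sum_{j\in H}a_j\Big)\le\exp\Big(-\frac p2\sum_{j=1}^Na_j\Big).$$

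Hence $\frac p2\sum_ja_j\le\sum_{j\in H}a_j+\tau$ except with probability $e^{-\tau}$.

Take a Euclidean $\sigma/(4\beta_T)$-net of $\mathcal X$ with at most $(12\beta_T/\sigma)^l$ points. Apply the last bound to $a_j=\min\{1,\beta_nD_j(y,y')\}$ for every $n$ and every pair of net points. By the choice of $\tau$, the total failure probability is at most $1/100$.

Each $f_j$ is $(1/N)$-Lipschitz, so moving $y$ and $y'$ to their nearest net points changes $D_j$ by at most $1/(\beta_TN)$. Each of the two sums of truncated terms therefore changes by at most $1$. This gives (10). ∎

Since (10) holds at all points, we may apply it at points that depend on $H$.

### 3.2 Design Points and Weights

**Lemma 3.3.** Suppose that (10) holds, that iterates $s$ and $n$ are centered, and that the $L_j$ are supports at $x_s$. Let the design points be exact independent draws from $\nu_n$. With probability at least $1-2/(100T)$,

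$$0\le\beta_{n+1}r_j\le w_j\quad\text{on }\mathcal E(\nu_n)\text{ for every }j\notin H,\tag{11}$$

$$\sum_{j\notin H}\min\{1,w_j\}\le M.\tag{12}$$

**Proof.** Write $\beta=\beta_{n+1}$. Let $t_j$ be the least $t$ with $\nu_n(\beta r_j\le t)\ge3/4$. By Lemma 2.2, $\beta r_j\le t_j$ on $\mathcal E(\nu_n)$. The event $w_j<t_j$ has probability at most $(3/4)^k\le1/(100NT)$. Thus (11) fails with probability at most $1/(100T)$.

By Lemma 2.5 and Markov's inequality, all $k$ design points satisfy $U_s(y^i)\le R$ except with probability $200lk/R=1/(100T)$. Let $y$ be such a point, and put

$$y':=x_s-\sigma(y-x_s),\qquad\text{so that}\qquad\frac{\sigma y+y'}{1+\sigma}=x_s.$$

Lemma 2.2 gives $\|y-x_s\|_{\mu_s}\le3R$. Hence $\|y'-x_s\|_{\mu_s}\le1/20$, so $y'\in\mathcal E(\mu_s)$ and $U_s(y')\le20l$.

The functions $\beta_sg$ and $U_s$ differ by an affine function, and Step 1 ensures $\beta\le2\Gamma\beta_s$. Therefore

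$$\beta\sum_{j\in H}D_j(y,y')\le2\Gamma\Big(U_s(y)+\frac{U_s(y')}\sigma\Big)\le2402\,\Gamma lR.$$

For $j\notin H$, compute $D_j$ from $r_j$ in place of $f_j$. Since $r_j(y')\ge0$ and $r_j(x_s)\le\omega/N$, we get

$$\beta r_j(y)\le\beta D_j(y,y')+1/N.$$

Now (10) gives $\sum_{j\notin H}\min\{1,\beta r_j(y)\}\le M/k$. Summing over the $k$ design points proves (12). ∎

### 3.3 Accuracy and Cost of the Model

**Lemma 3.4.** Suppose that (7), (11) and (12) hold. With probability at least $1-2/(100T)$ over Step 4, we have $|J|\le100TKM$ and (8) holds.

**Proof.** Since $K\ge1$, we have $\mathbb E|J|=\sum_jp_j\le KM$. So the bound on $|J|$ fails with probability at most $1/(100T)$.

Indices with $p_j=1$ contribute no error. Neither do indices with $p_j=0$, because their residuals vanish on $\mathcal T_n$ by (11). With $\beta=\beta_{n+1}$, we therefore have on $\mathcal T_n$

$$\beta(h_n-h)=\sum_{0<p_j<1}\Big(\frac{\mathbf 1_{\{j\in J\}}}{p_j}-1\Big)\beta r_j.\tag{13}$$

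Fix $y\in\mathcal T_n$. The variables $\mathbf 1_{\{j\in J\}}\beta r_j(y)/p_j$ in this sum are independent and lie in $[0,1/K]$. Their means are at most $w_j<1$, so by (12) the means sum to at most $M$. Bernstein's inequality gives

$$\mathbb P\big(\beta|h_n(y)-h(y)|>\eta/2\big)\le2\exp\Big(-\frac{\eta^2K}{16M}\Big).$$

A convex function with values in $[0,w_j]$ on a ball of radius $0.1$ is $25w_j$-Lipschitz on the concentric ball of radius $0.06$. Hence each term of (13) is $25$-Lipschitz on $\mathcal T_n$ in the $\nu_n$-norm, and the sum is $25N$-Lipschitz.

It is thus enough to bound the error by $\eta/2$ on an $\eta/(50N)$-net of $\mathcal T_n$. There is such a net with at most $(50N/\eta)^l$ points. By the choice of $K$, the union bound over it is at most $1/(100T)$. ∎

**Proof of Theorem 3.1.** Let $H$ satisfy the conclusion of Lemma 3.2. By (5) and Lemma 2.3, the pair $(x_n,S_n)$ meets the requirements of P 2.3 for $\nu_n$. Except with probability $1/(100T)$, all draws of the iteration can therefore be coupled with exact independent draws. They cost at most $P|H|\le100N$ calls.

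In coordinates where $\nu_n$ has mean $0$ and covariance $I$, P 2.1 gives $\mathbb E\|y\|^4\le81l^2$. The empirical mean thus has mean square error $l/k_0$. The empirical second moment matrix has mean square Frobenius error at most $81l^2/k_0$. By the choice of $k_0$, (7) fails with probability at most $1/(100T)$. Lemmas 3.3 and 3.4 account for the remaining $4/(100T)$.

Step 3 uses at most $kN$ further calls. For Step 5, write

$$\beta_{n+1}(h_n-u_n^Ty)=\beta_{n+1}(h_n-h)+\beta_{n+1}\hat f-\beta_{n+1}(g+u_n^Ty).$$

By (8), A 1 and Lemma 2.2, the function (4) varies on $\mathcal T_n$ by at most $V:=2\beta_T+20l+1$. Protasov's method [5] minimizes a continuous convex function with oscillation at most $V$ on a known convex body, to within $\eta$, using $O(l^2\log(2l)\log(V/\eta))$ values. Each value of (4) costs $|J|\le100TKM$ calls. Since $KM/\Gamma^2$ is polynomial, the stated bound follows. ∎

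**Proof of Theorem 2.1.** Apply Lemma 2.4 and Theorem 3.1 inductively. With probability at least $92/100$, every iteration is accurate and obeys the bound of Theorem 3.1, and every iterate is centered. Lemma 2.5 then shows that $x_T$ is an $\varepsilon$-solution.

The number of value calls is at most

$$T(k+100)N+T\sqrt{2N}\,(2l\Lambda)^C.$$

The first term is at most $CN\sqrt l\,\Lambda^2$. By the inequality of arithmetic and geometric means, the second is at most $N$ plus a polynomial quantity. This proves (2).

Between two computations of supports, $\beta_s$ grows by a factor greater than $\Gamma$. There are therefore at most $1+\log(\beta_T/\beta_0)/\log\Gamma$ such computations. This proves (1). ∎

### 3.4 Supports from Function Values

Subgradients enter Algorithm 1 only through (3). As in [6], they can be replaced by finite differences at a random nearby point.

**Corollary 3.5.** Let A 1 hold. With probability at least $9/10$, an $\varepsilon$-solution can be found using only value calls, whose number is at most

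$$CNl\Big(1+\frac{\log(2l/\varepsilon)}{\log(2N)}\Big)+CN\sqrt l\,\Lambda^2+(2l\Lambda)^C.$$

**Proof.** A centered iterate $x_s$ is interior to $\mathcal X$. Choose $0<\rho\le\omega/4$ so that the ball of radius $2\rho$ about $x_s$ lies in $\mathcal X$. Draw $x$ uniformly from the ball of radius $\rho$ about $x_s$. For a step $0<t\le\rho$, let $G_i:=(F_j(x+te_i)-F_j(x))/t$, where $e_i$ is the $i$-th unit vector. Almost surely the derivatives below exist, and convexity gives

$$0\le G_i-\partial_iF_j(x)\le\partial_iF_j(x+te_i)-\partial_iF_j(x).$$

The laws of $x$ and $x+te_i$ are within total variation distance $lt/(2\rho)$, because their supports share a ball of radius $\rho-t/2$. Hence $\mathbb E\|G-\nabla F_j(x)\|\le l^2t/\rho$.

Choose $t$ so small that $\|G-\nabla F_j(x)\|\le\omega/8$ except with probability $1/(100NT)$. On this event,

$$L_j(y):=\frac1N\Big(F_j(x)+G^T(y-x)-\frac\omega4\Big)$$

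satisfies (3) at $x_s$, since $\mathcal X$ has diameter at most $2$ and $2\rho\le\omega/2$. Each support thus costs $l+1$ value calls, and the total failure probability grows by at most $1/100$. ∎

## 4 Lower Bounds

In this section, $\mathcal X$ is the unit ball. We consider randomized algorithms that make at most $Q$ calls and return an $\varepsilon$-solution with probability at least $2/3$ on every instance satisfying A 1.

### 4.1 Local Oracles

An oracle is *local* if its answer to $(j,x)$ is the same for any two functions $F_j$ that agree near $x$. Such an oracle may return the value, the whole subdifferential, and all higher derivatives that exist.

**Theorem 4.1.** If $\varepsilon\le1/(Nl)$, then for every local oracle,

$$Q\ge\frac N{20}\left\lfloor\frac18\sqrt{\frac l{\log(2Nl)}}\right\rfloor.$$

Let $\kappa$ be the integer in this bound. We may assume $\kappa\ge1$, and we note that $\kappa^2\le l/44$. Put

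$$b:=\frac1{4\kappa},\qquad\theta:=b\sqrt\kappa,\qquad\gamma:=b\theta=\frac1{16\kappa^{3/2}}.$$

Draw a uniformly random orthonormal system $v_1,\dots,v_\kappa$. Independently, draw independent uniform indices $j_1,\dots,j_\kappa\in\{1,\dots,N\}$. For $1\le i\le\kappa+1$, define

$$W_i(x):=\max\Big\{y^Tx-\frac\theta2\|y\|^2:\ \|y\|\le1,\ |v_s^Ty|\le b\text{ for all }s<i\Big\}.$$

The maximizer $y_i(x)$ is the projection of $x/\theta$ onto the feasible set, so it is continuous in $x$.

Let $t_0(x):=\kappa^{-1/2}$ and $t_i(x):=v_i^Tx$. Define the links and the scenario functions by

$$\lambda_i:=\frac{t_{i-1}-t_i}2-\gamma\quad(1\le i\le\kappa),\qquad F_j:=\max\Big\{\gamma,\ bW_{\kappa+1},\ \max_{i:\,j_i=j}\lambda_i\Big\}.$$

These functions satisfy A 1. The common term $bW_{\kappa+1}$ will hide each link until the previous one has been found.

**Lemma 4.2.** If $x\in\mathcal X$ and $t_\kappa(x)\le b$, then $\hat f(x)-\min_{\mathcal X}\hat f>1/(Nl)$.

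**Proof.** At $x^*=\kappa^{-1/2}\sum_iv_i$, we have $W_{\kappa+1}(x^*)\le\theta$ and $\lambda_i(x^*)=-\gamma$ for all $i$. Hence $\min_{\mathcal X}\hat f=\gamma$. If $t_\kappa(x)\le b$, then

$$\sum_{i=1}^\kappa\lambda_i(x)\ge\frac{\kappa^{-1/2}-b}2-\kappa\gamma\ge5\kappa\gamma.$$

So some $F_j(x)$ is at least $5\gamma$, and all the others are at least $\gamma$. The gap is therefore at least $4\gamma/N>1/(Nl)$. ∎

**Proof of Theorem 4.1.** Suppose that $Q<N\kappa/20$. Run the algorithm in an auxiliary experiment with stages $i=1,\dots,\kappa$. In stage $i$, a call $(j,x)$ is answered using the function

$$F_j^{(i)}:=\max\Big\{\gamma,\ bW_i,\ \max_{s\le i:\,j_s=j}\lambda_s\Big\}.$$

Stage $i$ ends once a call with $j=j_i$ has been answered in it. The experiment stops when stage $\kappa$ ends or the algorithm returns a point.

First we bound the probability that all stages end. Fix the algorithm's random choices, all the vectors, and $j_1,\dots,j_{i-1}$. Until $j_i$ is called in stage $i$, the answers do not depend on $j_i$. Stage $i$ therefore ends within $N/10$ calls with probability at most $1/10$. If all stages end, more than $\kappa/2$ of them must be this short. By Markov's inequality, this has probability at most $1/5$.

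Next we compare the experiment with the true run. Let $x$ be a point called or returned in stage $i$, and let $z$ be its component orthogonal to $v_1,\dots,v_{i-1}$. We call $x$ *regular* if

$$|v_s^Ty_i(x)|<b\quad\text{and}\quad|v_s^Tx|\le b\|z\|\qquad\text{for all }s\ge i.\tag{14}$$

The points submitted in stage $i$, and their positions in the sequence of calls, are determined by the algorithm's random choices, the indices $j_1,\dots,j_\kappa$, and $v_1,\dots,v_{i-1}$. Given these, each $v_s$ with $s\ge i$ is uniform on the unit sphere of a subspace of dimension at least $l/2$. By the standard spherical cap estimate, each inequality in (14) fails with probability at most $2e^{-b^2l/4}\le1/(Nl)$. There are at most $Q+1\le N\kappa$ points. So all of them are regular except with probability $2\kappa^2/l\le1/22$.

Let $x$ be regular. By the first inequality in (14) and the continuity of $y_i$, we have $W_{\kappa+1}=W_i$ near $x$. Also $W_i(x)\ge\|z\|-\theta/2$, as is seen by taking $y=z/\|z\|$, or $y=0$ if $z=0$. For $s>i$, the second inequality in (14) then gives

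$$\lambda_s(x)\le b\|z\|-\gamma<b(\|z\|-\theta/2)\le bW_i(x).$$

Thus $F_j=F_j^{(i)}$ near $x$ for every $j$, and the oracle gives the same answer in both runs.

With probability at least $1-1/5-1/22>3/4$, the two runs therefore coincide and return a regular point before stage $\kappa$ ends. This point satisfies $t_\kappa(x)\le b$, so by Lemma 4.2 it is not an $\varepsilon$-solution. This contradicts the assumed probability of success. ∎

### 4.2 The Cost of Having No Derivatives

Let $Q_1$ and $Q_0$ be the least possible values of $Q$ with first order calls and with value calls, respectively.

**Corollary 4.3.** There is an absolute constant $c>0$ with the following property. Fix $a\ge2$, let $N$ be sufficiently large in terms of $a$, and suppose that $\varepsilon=N^{-a}$ and $(\log N)^4\le l\le N^c$. Then, with implied constants depending only on $a$,

$$\Omega\Big(N\sqrt{l/\log N}\Big)\le Q_1\le O\big(N\sqrt l\,\log^2N\big),\qquad Q_0=\Theta(Nl).$$

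**Proof.** In this range $\Lambda=O(\log N)$, so $\sqrt l\,\Lambda^2=O(l)$. For small $c$ and large $N$, the polynomial terms are at most $N$. The upper bounds now follow from Theorem 2.1 and Corollary 3.5, and the lower bound on $Q_1$ follows from Theorem 4.1.

It remains to bound $Q_0$ from below. Suppose that $Q\le Nl/128000$. Let $\xi_1,\dots,\xi_N$ be independent standard Gaussian vectors, and put

$$F_j(x):=\frac{\xi_j^Tx}{\sqrt{20Nl}},\qquad G:=\sum_{j=1}^N\xi_j.$$

By Markov's inequality, $\sum_j\|\xi_j\|^2\le20Nl$ with probability at least $19/20$. In that case A 1 holds.

Each call measures one linear functional of one $\xi_j$. Given the answers and the algorithm's random choices, we can therefore write $G=\bar G+Z$. Here $\bar G$ is known, and $Z$ is a centered Gaussian vector whose covariance has trace at least $Nl-Q$. Since $\mathbb E\|G\|^2=Nl$, it follows that $\mathbb E\|\bar G\|^2\le Q$. Hence $\|\bar G\|\le\sqrt{Nl}/80$ with probability at least $19/20$.

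The Chernoff bound for a chi-square variable gives

$$\mathbb P\big(\|G\|<\sqrt{Nl}/40\big)\le(e/1600)^{l/2}\le1/20.$$

By symmetry, the returned point $x$ satisfies $Z^Tx\ge0$ with probability at least $1/2$. So with probability at least $1/2-3/20>1/3$, the instance satisfies A 1 and

$$\hat f(x)-\min_{\mathcal X}\hat f=\frac{\|G\|+G^Tx}{N\sqrt{20Nl}}\ge\frac{\|G\|-\|\bar G\|}{N\sqrt{20Nl}}>\frac1{400N}\ge\varepsilon.$$

This contradicts the assumed probability of success. ∎

In the range of Corollary 4.3, the ratio $Q_0/Q_1$ is thus $\sqrt l$ up to powers of $\log N$. We have not determined the exact logarithmic factors in $Q_1$, or the first order complexity when $N$ is comparable to a small power of $l$.

## References

[1] Manuscript on derivative free trust region algorithms with regression model functions for stochastic optimization. The copy consulted gives no title or author names.

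[2] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[3] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan and G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. NeurIPS, 2022.

[4] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff and G. Ye. Improving the bit complexity of communication for distributed convex optimization. STOC, 2024.

[5] V. Yu. Protasov. Algorithms for approximate calculation of the minimum of a convex function from its values. *Mathematical Notes* 59, 1996.

[6] Y. T. Lee, A. Sidford and S. Vempala. Efficient convex optimization with membership oracles. COLT, 2018.

[7] P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values. arXiv:2607.13335, 2026.

[8] H. Zhang, C. Zhang, Z. Qi and Z. Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558, 2026.

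[9] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.

[10] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[11] Y. Ha, S. Shashaani and R. Pasupathy. Complexity of zeroth- and first-order stochastic trust-region algorithms. arXiv:2405.20116, 2024.

[12] Y. T. Lee and A. Sidford. Path finding methods for linear programming. FOCS, 2014.

[13] A. T. Kalai and S. Vempala. Simulated annealing for convex optimization. *Mathematics of Operations Research* 31, 2006.

[14] S. Bubeck and R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. COLT, 2015.

[15] J. Abernethy and E. Hazan. Faster convex optimization: simulated annealing with an efficient universal barrier. ICML, 2016.

[16] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM* 42, 1995.

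[17] Q. Tran-Dinh, A. Kyrillidis and V. Cevher. An inexact proximal path-following algorithm for constrained convex minimization. *SIAM Journal on Optimization* 24, 2014.

[18] M. Langberg and L. J. Schulman. Universal ε-approximators for integrals. SODA, 2010.

[19] Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford. Thinking inside the ball: near-optimal minimization of the maximal loss. COLT, 2021.

[20] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li and A. Sidford. Complexity of highly parallel non-smooth convex optimization. NeurIPS, 2019.

[21] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms* 30, 2007.

[22] L. Lovász and S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. FOCS, 2006.
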